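# Spectral Super-resolution With Block Priors From $3s/2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$ complex sinusoids from irregular time samples when each frequency is known to lie in a narrow subband. Mishra, Cho, Kruger and Xu proved that atomic norm minimization almost surely succeeds from $3s$ samples, provided the subbands are narrower than an unspecified threshold. We halve this number. A semidefinite program that uses the same prior information, with a weight curving upward across each subband, almost surely succeeds from any $\lceil 3s/2\rceil$ samples. Fewer samples do not determine the signal. For the original unweighted program we lower the count to $\lceil 5s/2\rceil$, which is sharp for $s\ge4$. We also quantify the subbands. For randomly sampled signals of length $n\ge s^\gamma$, $\gamma>2$, an arbitrarily small fraction of extra samples allows subbands of width $\rho/n$, with $\rho>0$ independent of $s$ and $n$.

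## I. Introduction

Radar, communication and vibration measurements often consist of a few sinusoids whose frequencies are roughly known from an earlier scan or a physical model. When samples are costly, one wants to know how many are still needed to find the frequencies exactly.

Without prior knowledge, total variation and atomic norm minimization recover well-separated frequencies with no grid [2], [3]. The guarantee in [3] uses on the order of $s\log s\log n$ random samples of a signal of length $n$. Mishra, Cho, Kruger and Xu [1] showed how to restrict the frequencies to known subbands, called *block priors*, within a semidefinite program (SDP). Their main result [1, Theorem VI.3] says that, for uniformly random frequencies and one sufficiently narrow subband per frequency, any $3s$ samples suffice with probability one. This is twice the number of unknowns, since each complex sample gives two real equations and the signal has $3s$ real parameters. The theorem also leaves the admissible width unspecified.

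In this paper, we find the exact sample counts and give a width that does not deteriorate with $s$. We call the program of [1] the *flat* program, and we introduce a weighted version, the *curved* program. The results are as follows, where $\eta>0$ is arbitrary.

| Program | Coefficients | Any sampling set, narrow subbands | Random sampling set, width $\rho/n$ |
|---|---|---|---|
| Flat, in [1] | arbitrary | $3s$ | no result |
| Flat | arbitrary, fixed | $\lceil 5s/2\rceil$ | $(5/2+\eta)s$ |
| Curved | all at once | $2s$ | $(2+\eta)s$ |
| Curved | arbitrary, fixed | $\lceil 3s/2\rceil$ | $(3/2+\eta)s$ |

The third column is Theorem IV.1, and Theorem IV.3 shows that none of its three new counts can be lowered. The two lower bounds for the curved program apply to every method. The last column is Theorem V.1.

Several lines of research are close to ours. Work following [1] has produced primal SDP formulations [4], multidimensional extensions [5] and iterative schemes [6], but we know of no improvement of the count $3s$. Yang and Xie [7], [8] used continuously varying weights to encode priors and to promote sparsity. Our contribution on this point is a particular weight and the proof that it attains the optimal count. The limit $3s/2$ itself is classical in array processing. Wax and Ziskind [9] derived it as an identifiability threshold, and forward–backward smoothing [10] works with about that many *consecutive* samples. Here it is attained by a convex program on every sampling set. Recent algorithms that need no prior have sample counts nearly linear in $s$, with logarithmic factors, for Gaussian measurements [11] or for approximate reconstruction [12].

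Our proofs borrow the dual certificate of [1]–[3] and the leading-term induction of [1, Proposition VI.4]. The role of the certificate's curvature was studied by Duval and Peyré [13]. Section V uses the leave-one-out resolvent argument that goes back to Marchenko and Pastur [14], and the small-ball method of Koltchinskii and Mendelson [15].

## II. Problem Formulation

Let
$$x[l]=\sum_{j=1}^s c_je^{i2\pi f_jl},\qquad l\in\mathcal N=\{0,\dots,n-1\},$$
where the frequencies are distinct modulo $1$ and $c_j\neq0$. Put $u_j=c_j/|c_j|$. We observe $x$ on a set $\mathcal M\subseteq\mathcal N$ of size $m$. By *random frequencies* we mean that the $f_j$ are independent and uniform on $[0,1)$.

A *block prior of width $\varepsilon$* consists of disjoint closed arcs $\mathcal B_1,\dots,\mathcal B_s$ of length at most $\varepsilon$, with $f_j$ anywhere in the interior of $\mathcal B_j$. Write $\mathcal B$ for their union. Given a positive weight $w$ on $\mathcal B$, consider the problem
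$$\text{minimize }\sum_k w(\hat f_k)|\hat c_k|\quad\text{subject to}\quad\sum_k\hat c_ke^{i2\pi\hat f_kl}=x[l],\quad l\in\mathcal M.\tag{II.1}$$
The minimization is over all finite sums with distinct $\hat f_k\in\mathcal B$ and $\hat c_k\ne0$. The program *recovers* $x$ if the true frequencies and coefficients form its only minimizer. The flat program, $w\equiv1$, is the constrained atomic norm minimization of [1].

A *dual polynomial* is a function $Q(f)=\sum_{l\in\mathcal M}q_le^{-i2\pi fl}$. The dual of (II.1) is
$$\text{maximize }\ \Re\sum_{l\in\mathcal M}q_l\overline{x[l]}\quad\text{subject to}\quad|Q|\le w\ \text{ on }\mathcal B.\tag{II.2}$$

## III. Curved Weights

To certify recovery, $|Q|$ must touch $w$ from below at each $f_j$, and $Q(f_j)$ must have phase $u_j$. The value and the tangency account for three real equations per frequency. With a flat weight, further equations are spent on bending $|Q|$ downward. We avoid them by bending $w$ upward.

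Let $f_j^\circ$ be the midpoint of $\mathcal B_j$. The curved program is (II.1) with
$$w(f)^2=1+\frac n\varepsilon\Big(1-\cos2\pi(f-f_j^\circ)\Big),\qquad f\in\mathcal B_j.\tag{III.1}$$
This weight is computed from the prior alone. As $\varepsilon\to0$, its value and slope stay bounded while its curvature tends to infinity.

### A. SDP Formulation

Let $a_n(f)=(e^{i2\pi fl})_{0\le l<n}$, and extend $q$ by zero outside $\mathcal M$. The function $D_j(f)=\cos2\pi(f-f_j^\circ)-\cos\pi|\mathcal B_j|$ is nonnegative exactly on $\mathcal B_j$. A real trigonometric polynomial of degree less than $n$ is nonnegative on $\mathcal B_j$ if and only if it equals $a_n^*G_1a_n+D_j\,a_{n-1}^*G_2a_{n-1}$ for some $G_1,G_2\succeq0$; see [16] or [1, Proposition III.2].

Apply this to $w^2-|Q|^2$. The constraint of (II.2) on $\mathcal B_j$ becomes
$$w^2=a_n^*G_{1j}a_n+D_j\,a_{n-1}^*G_{2j}a_{n-1},\qquad\begin{bmatrix}G_{1j}&q\\q^*&1\end{bmatrix}\succeq0,\qquad G_{2j}\succeq0,$$
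where the first equation is read coefficient by coefficient. The curved program is thus an SDP of the same size as the flat one.

### B. Dual Certificate

Put $\partial=(2\pi n)^{-1}\,d/df$. We list the Taylor data of $Q$ at $f_j$ as the real numbers
$$J_{j,2k}Q=2^{-k}\,\Re\big(\bar u_j\partial^kQ(f_j)\big),\qquad J_{j,2k+1}Q=2^{-k}\,\Im\big(\bar u_j\partial^kQ(f_j)\big),\qquad k\ge0.$$
Let $J^{(r)}:\mathbb C^m\to\mathbb R^{rs}$ be the real-linear map $q\mapsto(J_{j\nu}Q)_{1\le j\le s,\ 0\le\nu<r}$.

Define $\Lambda_r$ as the infimum of all $\Lambda\ge1$ with the following property: every $v\in[-1,1]^{rs}$ equals $J^{(r)}q$ for some $q$ such that
$$|\partial^kQ(f)|\le\Lambda\qquad\text{for }0\le k\le3\text{ and }\min_j|f-f_j|\le1/n.$$
Then $\Lambda_r$ is finite exactly when $J^{(r)}$ is onto.

For any phases $u$, we can prescribe $J^{(3)}q\in[-1,1]^{3s}$ by prescribing complex values of $Q(f_j)$ and $\frac12\partial Q(f_j)$ of modulus at most $\sqrt2$. Therefore
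$$\Lambda_3(u)\le\sqrt2\,\Lambda_4(1,\dots,1)\qquad\text{for all }u.\tag{III.2}$$

**Theorem III.1.** *For every block prior of width $\varepsilon$, the curved program recovers $x$ if $32n\varepsilon\Lambda_3^2<1$, and the flat program recovers $x$ if $32n\varepsilon\Lambda_5^2<1$.*

*Proof of Theorem III.1.* Suppose first that a dual polynomial satisfies
$$Q(f_j)=w(f_j)u_j\ \text{ for all }j,\qquad|Q|<w\ \text{ on }\mathcal B\setminus\{f_1,\dots,f_s\}.\tag{III.3}$$
Every feasible point of (II.1) then obeys
$$\sum_kw(\hat f_k)|\hat c_k|\ \ge\ \Re\sum_k\overline{\hat c_k}\,Q(\hat f_k)=\Re\sum_{l\in\mathcal M}q_l\overline{x[l]}=\sum_jw(f_j)|c_j|.$$
Equality forces each $\hat f_k$ to be a true frequency. Under either hypothesis the values $Q(f_j)$ can be prescribed freely, so the $s$ sampled sinusoids are linearly independent. The minimizer is therefore unique.

It remains to construct $Q$. Fix an admissible $\Lambda$ with $32n\varepsilon\Lambda^2<1$, and put $F=w^2-|Q|^2$.

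For the curved weight, $|f-f_j^\circ|\le\varepsilon/2$ gives
$$1\le w^2\le2,\qquad|\partial(w^2)|\le\pi,\qquad\partial^2(w^2)\ge\frac1{2n\varepsilon}\qquad\text{on }\mathcal B_j.$$
Prescribe the data $(w(f_j),\,0,\,\frac12\partial w(f_j))$ at $f_j$. They are at most $2$ in absolute value, so we may take $|\partial^kQ|\le2\Lambda$ on $\mathcal B$ for $k\le3$. Then $F(f_j)=\partial F(f_j)=0$, and on $\mathcal B_j$
$$\partial^2F\ge\frac1{2n\varepsilon}-16\Lambda^2>0.$$

For the flat weight, prescribe the data $(1,0,0,0,-\frac14)$. Then $F(f_j)=\partial F(f_j)=0$, $\partial^2F(f_j)=2$, and $|\partial^3F|\le8\Lambda^2$ on $\mathcal B_j$. Hence $\partial^2F\ge2-16\pi n\varepsilon\Lambda^2>0$ there.

In both cases $F$ is strictly convex on $\mathcal B_j$ with a double zero at $f_j$, which gives (III.3). ∎

## IV. Performance Analysis for Arbitrary Sampling Sets

### A. Sufficient Sample Counts

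**Theorem IV.1.** *Fix any sampling set $\mathcal M$ of size $m$, and let the frequencies be random. In each case below, there almost surely exists $\varepsilon_0>0$ such that the conclusion holds for every block prior of width $\varepsilon<\varepsilon_0$.*

*(a) If $m\ge\lceil3s/2\rceil$ and the coefficients are fixed arbitrarily, the curved program recovers $x$.*

*(b) If $m\ge2s$, the curved program recovers $x$ for all coefficients simultaneously.*

*(c) If $m\ge\lceil5s/2\rceil$ and the coefficients are fixed arbitrarily, the flat program recovers $x$.*

*Proof of Theorem IV.1.* The three hypotheses say that $2m\ge rs$ for $r=3,4,5$, respectively. Proposition IV.2 below shows that $\Lambda_r$ is then almost surely finite for any fixed phases. Now apply Theorem III.1, using (III.2) in case (b). ∎

**Proposition IV.2.** *Let $r\in\{3,4,5\}$, and fix $\mathcal M$ and $u$. For random frequencies, $J^{(r)}$ almost surely has rank $\min(2m,rs)$.*

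*Proof of Proposition IV.2.* Put $z_j=e^{-i2\pi f_j}$ and $p=\lfloor r/2\rfloor$. The real rank of $J^{(r)}$ equals the complex rank of its matrix in the coordinates $(q,\bar q)$. After invertible row operations, the rows belonging to $f_j$ are
$$\big(l^kz_j^l\ \big|\ 0\big)\quad\text{and}\quad\big(0\ \big|\ l^kz_j^{-l}\big),\qquad0\le k<p,$$
together with, when $r$ is odd, the row
$$\big(\theta_jl^pz_j^l\ \big|\ \bar\theta_jl^pz_j^{-l}\big),\qquad\theta_j=(-i)^p\bar u_j.$$
Let $A_s(\mathcal L,\mathcal L')$ be the matrix with these rows, where the left and right columns are now indexed by arbitrary finite sets $\mathcal L,\mathcal L'$ of nonnegative integers. We claim that $\det A_s(\mathcal L,\mathcal L')$ is a nonzero Laurent polynomial in $z_1,\dots,z_s$ whenever
$$|\mathcal L|+|\mathcal L'|=rs,\qquad\big||\mathcal L|-|\mathcal L'|\big|\le1.\tag{IV.1}$$

We use induction on $s$, starting from the empty determinant. Exchanging the two column groups, inverting the $z_j$ and conjugating the $\theta_j$ preserves the form of the matrix. So we may assume $|\mathcal L|\ge|\mathcal L'|$.

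Expand along the $r$ rows belonging to $f_s$. The minor on columns $E\subseteq\mathcal L$, $E'\subseteq\mathcal L'$ vanishes unless $|E|\ge p$ and $|E'|\ge p$. Otherwise it is block triangular. Up to a unimodular constant, it equals the product of the Vandermonde determinants of $E$ and $E'$, times $z_s^{\sum E-\sum E'}$.

The exponent $\sum E-\sum E'$ has a unique maximizer: $E$ consists of the $r-p$ largest elements of $\mathcal L$, and $E'$ of the $p$ smallest elements of $\mathcal L'$. This is clear among pairs of these sizes. For odd $r$ there are also pairs of sizes $(p,p+1)$. The best of them loses a nonnegative element from $E$ and adds to $E'$ an element that is at least $p\ge1$, so its exponent is strictly smaller.

The coefficient of this power of $z_s$ is therefore a nonzero multiple of $\det A_{s-1}(\mathcal L\setminus E,\mathcal L'\setminus E')$. These smaller sets satisfy (IV.1) with $s-1$, which proves the claim.

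A nonzero Laurent polynomial vanishes only on a null set of the torus. If $2m\ge rs$, choose $\mathcal L,\mathcal L'\subseteq\mathcal M$ satisfying (IV.1) to get full row rank. If $2m<rs$, choose $\mathcal L,\mathcal L'\supseteq\mathcal M$ to get full column rank. ∎

### B. Necessary Sample Counts

Each count in Theorem IV.1 has a matching converse.

**Theorem IV.3.** *Let $m\ge1$. In (a) and (b), $\mathcal M$ is arbitrary and the frequencies are random.*

*(a) Let $m<3s/2$ and fix the coefficients. Almost surely, for every block prior, infinitely many choices of coefficients and of one frequency per subband give the same samples as $x$.*

*(b) Let $m<2s$. Almost surely, for every block prior, there are coefficients for which $x$ has the same samples as a signal with different frequencies, one per subband.*

*(c) Let $s\ge4$, $m<5s/2$ and $\mathcal M=\{0,\dots,m-1\}$. On a nonempty open set of frequencies and coefficients, the flat program fails for every block prior, however narrow.*

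*Proof of Theorem IV.3.* (a) The differential of $(c,f)\mapsto x_{\mathcal M}$ has as its range the real span of $u_ja_n(f_j)$, $iu_ja_n(f_j)$ and $u_j\partial a_n(f_j)$, restricted to $\mathcal M$. The real orthogonal complement of this range is $\ker J^{(3)}$, which is almost surely zero by Proposition IV.2. By the implicit function theorem, the nearby parameters with the same samples form a manifold of dimension $3s-2m\ge1$.

(b) The determinant of $m$ sampled sinusoids is a nonzero trigonometric polynomial in their frequencies. Hence, for almost every $(f_j)$, we can choose $f_j'\in\mathcal B_j\setminus\{f_j\}$ so that any $m$ of the $2s$ sampled sinusoids form a basis of $\mathbb C^m$. Since $m<2s$, each of them occurs in some linear dependence. A generic dependence therefore has $2s$ nonzero coefficients, and it gives the two signals.

(c) As a function of the data, the optimal value of the flat program is a norm on $\mathbb C^m$. If the true decomposition is optimal, a subgradient of this norm gives a dual polynomial with
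$$|Q|\le1\ \text{ on }\mathcal B,\qquad Q(f_j)=u_j.\tag{IV.2}$$
We find an obstruction to (IV.2), show that it occurs, and show that it occurs on an open set.

Use the variable $\phi=-2\pi f$, with nodes $\phi_j$ and $z_j=e^{i\phi_j}$. Put $p=3s-m-1$. Then $p\ge\lfloor s/2\rfloor\ge2$. For a polynomial $R$ of degree at most $p$ with all $R(z_j)\ne0$, define
$$h_j(\phi)=\frac{(\phi-\phi_j)^3e^{i\phi}R(e^{i\phi})}{\prod_k(e^{i\phi}-z_k)^3}.$$
This function is analytic and nonzero near $\phi_j$. As a polynomial in $z=e^{i\phi}$, the product $QR$ has degree at most $3s-2$. So the residues of $QR/\prod_k(z-z_k)^3$ sum to zero, which means
$$\sum_j(Qh_j)''(\phi_j)=0.$$

Choose the phases
$$u_j=\overline{h_j(\phi_j)}/|h_j(\phi_j)|.\tag{IV.3}$$
Under (IV.2), the function $|h_j|-\Re(Qh_j)$ is nonnegative near $\phi_j$ and vanishes at $\phi_j$. Its second derivative there is nonnegative. Summing over $j$, we see that (IV.2) is impossible if
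$$\sum_j|h_j|''(\phi_j)<0.\tag{IV.4}$$

To satisfy (IV.4), take $R=(z-1)^2$, $\phi_1=-\delta$ and $\phi_2=\delta$, and fix the other nodes at distinct nonzero points of the circle. As $\delta\to0$,
$$\delta\,|h_2(\delta y)|\longrightarrow C\,\frac{y^2}{(1+y)^3},\qquad C=\prod_{k\ge3}|1-z_k|^{-3},$$
together with two derivatives, near $y=1$. The second derivative of the limit at $y=1$ is $-C/8$. The same holds for $h_1$ at $y=-1$. The terms with $j\ge3$ stay bounded. The sum in (IV.4) is thus $(-C/4+o(1))\delta^{-3}$, which is negative for small $\delta$.

Fix such nodes. Condition (IV.4) is open in the nodes and in $R$. Up to positive factors, the differential of $R\mapsto(\arg R(z_j))_j$ is
$$S\mapsto\big(\Im\,[S(z_j)\overline{R(z_j)}]\big)_j,\qquad\deg S\le p.$$
It is onto at $R=1$, because real trigonometric polynomials of degree $p$ interpolate any data at $s\le2p+1$ points. Its entries are real-linear in $R$, so it is onto for a dense set of $R$.

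Choose such an $R$ satisfying (IV.4). At this point the map from (nodes, $R$) to (nodes, $u$) given by (IV.3) is a submersion. The flat program therefore fails on an open set of nodes and phases, whatever the amplitudes $|c_j|$. ∎

The construction of (IV.4) needed only $s\ge2$ and $p\ge2$. So with $3s-3$ consecutive samples there is still an open set of frequencies on which the flat program fails for some phases. An analogue of Theorem IV.1(b) for the flat program would need at least $3s-2$ samples.

## V. Performance Analysis for Random Sampling Sets

The width $\varepsilon_0$ in Theorem IV.1, like the one in [1], may shrink rapidly with $s$. We now show that $\eta s$ extra samples allow a fixed fraction of the Rayleigh length $1/n$. We assume $n\ge s^\gamma$ with $\gamma>2$. This is just above the scale $n\approx s^2$ at which random frequencies become $1/n$-separated.

**Theorem V.1.** *For every $\eta>0$ and $\gamma>2$ there is $\rho>0$ with the following property. Let $n\ge s^\gamma$, let the frequencies be random, and let $\mathcal M$ be an independent uniformly random $m$-subset of $\mathcal N$. Suppose that*
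$$m\ge(\tfrac32+\eta)s,\qquad m\ge(2+\eta)s,\qquad\text{or}\qquad m\ge(\tfrac52+\eta)s.$$
*Then conclusion (a), (b) or (c) of Theorem IV.1, respectively, holds with $\varepsilon_0=\rho/n$, with probability $1-o(1)$ as $s\to\infty$. The $o(1)$ is uniform in $n$, $m$ and the coefficients.*

By Theorem IV.3, the constants $3/2$ and $2$ are optimal. We do not claim that $5/2$ is optimal in this high-probability setting.

*Proof of Theorem V.1.* Let $r\in\{3,4,5\}$ and $m\ge(r/2+\eta)s$, and fix the phases. By Theorem III.1 and (III.2), it suffices to bound $\Lambda_r$ by a constant depending only on $\eta$ and $\gamma$.

Put $\zeta_{2k}(t)=(it/2)^k$ and $\zeta_{2k+1}=i\zeta_{2k}$. Then $\sum_\nu|\zeta_\nu|^2\le8/3$ on $[0,1]$. For a real square-summable array $\xi=(\xi_{j\nu})_{1\le j\le s,\ \nu\ge0}$, define
$$g_\xi(l)=\sum_{j,\nu}\xi_{j\nu}\,\zeta_\nu(l/n)\,u_je^{i2\pi f_jl}.$$
For finitely supported $\xi$,
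$$\Re\sum_{l\in\mathcal M}q_l\overline{g_\xi(l)}=\sum_{j,\nu}\xi_{j\nu}\,J_{j\nu}Q.\tag{V.1}$$
Write $\xi=(\alpha,\beta)$, where $\alpha$ holds the entries with $\nu<r$ and $\beta$ holds the rest. Put $\|\beta\|_*=\sum\nu|\beta_{j\nu}|$. Proposition V.2 below gives $\delta=\delta(\eta,\gamma)\in(0,1)$ such that, with probability $1-o(1)$,
$$\delta^2\|\alpha\|_1\le\|\beta\|_*\quad\text{for all finitely supported }\xi\text{ with }g_\xi=0\text{ on }\mathcal M.\tag{V.2}$$

Let $v\in[-1,1]^{rs}$. On the kernel appearing in (V.2), $\beta$ determines $\alpha$, and the functional $\beta\mapsto-\langle v,\alpha\rangle$ has norm at most $\delta^{-2}$ with respect to $\|\cdot\|_*$. By the Hahn–Banach theorem it extends to a functional $\langle v',\cdot\rangle$ with $|v'_{j\nu}|\le\nu\delta^{-2}$.

The functional $\langle v,\alpha\rangle+\langle v',\beta\rangle$ vanishes on the kernel, so it equals the left side of (V.1) for some $q$. For this $q$ we have $J^{(r)}q=v$ and
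$$|\partial^kQ(f_j)|\le2^{k+1}(2k+1)\,\delta^{-2}\qquad\text{for all }k\ge0.$$
Summing the Taylor series at $f_j$ over the range $2\pi n|f-f_j|\le2\pi$ gives $\Lambda_r\le C\delta^{-2}$, with $C$ absolute. ∎

**Proposition V.2.** *In the setting of Theorem V.1, let $r\in\{3,4,5\}$ and $m\ge(r/2+\eta)s$. There is $\delta=\delta(\eta,\gamma)\in(0,1)$ such that (V.2) holds with probability $1-o(1)$.*

The proof uses the samples in two batches. The first $\lceil rs/2\rceil$ samples force any violation of (V.2) to lie near one of a limited number of low-dimensional subspaces. The remaining samples exclude all these subspaces. We begin with three lemmas. Throughout, $s$ is large and $C$ denotes constants depending only on $\gamma$.

### A. Random Frequencies

Fix $2<\gamma_1<\gamma_2<\gamma$ and put $L=\lceil s^{\gamma_2}\rceil$. Write $\mathbb E_I$ for the average over $l$ in an interval $I$ of integers. The large sieve inequality [17] states that, if the points $\vartheta_k$ are $1/L$-separated modulo $1$, then
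$$\sum_{l\in I}\Big|\sum_ky_ke^{i2\pi\vartheta_kl}\Big|^2\le(|I|+L)\|y\|_2^2.$$

**Lemma V.3.** *With probability $1-o(1)$, the frequencies are $s^{-\gamma_1}$-separated and*
$$\mathbb E_I\Big|\sum_ky_ke^{i2\pi\vartheta_kl}\Big|^2\le C\|y\|_2^2\qquad\text{for all }y\text{ and all }|I|\ge L,\tag{V.3}$$
*where $(\vartheta_k)$ is any of the families $(f_j)_j$, $(f_j+f_{j'})_{j,j'}$ and $(f_j-f_{j'})_{j\ne j'}$.*

*Proof of Lemma V.3.* Separation fails with probability at most $s^{2-\gamma_1}$.

Choose an integer $h$ with $2h<\gamma_2(h-1)$. The sums belonging to $h$ disjoint pairs of indices are independent and uniform, and so are the differences. They lie in a common arc of length $1/L$ with probability at most $(2/L)^{h-1}$. There are at most $s^{2h}$ choices of pairs, so with probability $1-o(1)$ this never happens.

Now consider the ordered pairs $j\ne j'$ whose sums, or whose differences, lie in a given arc of length $1/L$. By separation, each index occurs at most once in each position. Each pair thus meets at most two others, and so there are fewer than $3h$ pairs. The arc also contains at most two of the points $2f_j$.

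Each family therefore splits, by greedy coloring, into boundedly many $1/L$-separated subfamilies. Apply the large sieve to each of them. ∎

From now on we fix frequencies as in Lemma V.3. Applying (V.3) to the square of an exponential sum gives
$$\mathbb E_I\Big|\sum_jy_je^{i2\pi f_jl}\Big|^4\le C\|y\|_2^4.\tag{V.4}$$

Let $\Phi(z)=\min(|\Re z|,1)+\min(|\Im z|,1)$. This function is even and subadditive, and $\min(|z|,1)\le\Phi(z)\le2|z|$.

**Lemma V.4.** *There are $\delta_0,b>0$, depending only on $\gamma$, such that $\mathbb E_{\mathcal N}\Phi(g_\xi)\ge b$ whenever $\|\alpha\|_1=\sqrt s$ and $\|\beta\|_1\le\delta_0\sqrt s$.*

*Proof of Lemma V.4.* Put $p_j=\sum_\nu\xi_{j\nu}\zeta_\nu$ and $S=s^{-1/2}\sum_j|p_j|$. The functions $\zeta_0,\dots,\zeta_4$ are linearly independent over $\mathbb R$. So there is $\delta_0\in(0,1)$ with
$$\int_0^1\Big|\sum_{\nu<5}y_\nu\zeta_\nu\Big|\,dt\ge2\delta_0\|y\|_1\qquad\text{for all real }y.$$
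Hence $\int_0^1S\ge\delta_0$. Also $S\le2$, and $S$ is $1$-Lipschitz on $[0,1]$.

Partition $\mathcal N$ into intervals $I$ with $L\le|I|<2L$. Let $l_I$ be the first element of $I$, and put $\tau=(l-l_I)/|I|$. Fix $K$ with $(K+1)(\gamma-\gamma_2)>1/2$. On $I$, replace each $p_j(l/n)$ by its Taylor polynomial $P_j(\tau)$ of degree $K$ at $\tau=0$, and call the resulting sum $\tilde g$. Since $|\zeta_\nu^{(K+1)}|\le(K+1)!$ on $[0,1]$,
$$|g_\xi-\tilde g|\le2\sqrt s\,(2L/n)^{K+1}=o(1).$$

Let $\sigma$ be the Euclidean norm of all the coefficients of all the $P_j$. The constant coefficients alone give $\sigma\ge S(l_I/n)$. Applying (V.4) to each power of $\tau$ gives $\mathbb E_I|\tilde g|^4\le C\sigma^4$.

In $\mathbb E_I|\tilde g|^2$, the terms with $j=j'$ contribute at least $\sigma^2/C$, because the Gram matrix of $1,\tau,\dots,\tau^K$ converges to a positive definite matrix. For $j\ne j'$, summation by parts gives
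$$\big|\mathbb E_I\,\tau^ke^{i2\pi(f_j-f_{j'})l}\big|\le\frac1{L\operatorname{dist}(f_j,f_{j'})}.$$
The sum of these bounds over $j'$ is $O(s^{\gamma_1}L^{-1}\log s)=o(1)$. Thus $\mathbb E_I|\tilde g|^2\ge\sigma^2/C$.

By the Paley–Zygmund inequality, $|\tilde g|\ge\sigma/C$ on a fraction at least $1/C$ of $I$. Since $S\le2$, this gives $\mathbb E_I\Phi(g_\xi)\ge S(l_I/n)/C-o(1)$. Averaging over the intervals proves the lemma. ∎

### B. The First Batch

Let $d=rs$ and $m_1=\lceil d/2\rceil$. Draw $l_1,\dots,l_{m_1}$ independently and uniformly from $\mathcal N$. Define real-linear maps $X$ and $Y$ into $\mathbb C^{m_1}\cong\mathbb R^{2m_1}$ by
$$X\alpha+Y\beta=\big(g_\xi(l_k)\big)_{k\le m_1}.$$

**Lemma V.5.** *For every $\kappa\in(0,1)$ there is $\mu=\mu(\kappa)>0$ such that, with probability $1-o(1)$, at most $4\kappa d$ eigenvalues of $X^TX$ lie in $[0,\mu s]$.*

*Proof of Lemma V.5.* For $l$ uniform on $\mathcal N$, let
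$$z=\big(\zeta_\nu(l/n)u_je^{i2\pi f_jl}\big)_{j,\ \nu<r}\in\mathbb C^d,\qquad Z=[\Re z,\ \Im z].$$
We first find $\mu_0=\mu_0(\kappa)>0$ such that
$$\mathbb P\big(Z^TGZ\succeq\mu_0sI_2\big)\ge1-\kappa/4\tag{V.5}$$
for every real symmetric $G$ with $0\preceq G\preceq I$ and $\operatorname{tr}G\ge\kappa d$.

The smaller eigenvalue of $Z^TGZ$ is $\frac12(z^*Gz-|z^TGz|)$. Apply (V.3) for each pair $\nu,\nu'<r$. Both $z^TGz$ and the part of $z^*Gz$ with $j\ne j'$ have second moment at most $C\|G\|_F^2\le Cd$. They are thus $o(s)$ in probability, uniformly in $G$.

The rest of $z^*Gz$ is $\zeta^*G_0\zeta$, where $\zeta=(\zeta_\nu(l/n))_{\nu<r}$ and $G_0$ is the sum of the $s$ diagonal $r\times r$ blocks of $G$. The top eigenvalue of $G_0$ is at least $\kappa s$. With $y$ a real unit top eigenvector,
$$\zeta^*G_0\zeta\ge\kappa s\,|y^T\zeta|^2.$$
Here $y^T\zeta$ is a polynomial in $t=l/n$ of degree at most two, whose coefficient vector has norm at least $1/4$. The set of $t\in[0,1]$ where its modulus is at most $a$ consists of at most two intervals. Their total length is $O(\sqrt a)$ by the Remez inequality. Taking $a$ small in terms of $\kappa$ proves (V.5).

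Now let $Z_k$ be the matrix $Z$ at $l_k$, so that $X^TX=\sum_kZ_kZ_k^T$. Put
$$\lambda=\kappa\mu_0s/4,\qquad G=\lambda(X^TX+\lambda I)^{-1},\qquad N=\operatorname{tr}G.$$
Define $G_k$ like $G$ with the $k$th sample omitted. The difference $G_k-G$ has rank at most two and lies between $0$ and $I$, so $0\le\operatorname{tr}G_k-N\le2$. With $H_k=Z_k^TG_kZ_k$, the Woodbury identity gives
$$d-N=\sum_k\operatorname{tr}\big[H_k(H_k+\lambda I_2)^{-1}\big].$$

Let $p_0=\mathbb P(N\ge\kappa d)$. Since $G_k$ is independent of $Z_k$ and $\operatorname{tr}G_k\ge N$, taking expectations and using (V.5) gives
$$d(1-\kappa p_0)\ \ge\ d-\mathbb EN\ \ge\ 2m_1\,\frac{1-\kappa/4}{1+\kappa/4}\,p_0\ \ge\ d(1-\kappa/2)p_0.$$
Hence $p_0\le(1+\kappa/2)^{-1}$, so $N<\kappa d$ with probability bounded away from zero.

Changing one sample changes $N$ by at most $2$, so $\operatorname{Var}N=O(s)$ by the Efron–Stein inequality [18]. Chebyshev's inequality now gives first $\mathbb EN\le\kappa d+o(s)$, and then $N\le2\kappa d$ with probability $1-o(1)$. Each eigenvalue in $[0,\lambda]$ contributes at least $1/2$ to $N$. The lemma follows with $\mu=\kappa\mu_0/4$. ∎

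### C. The Second Batch

We use the Vapnik–Chervonenkis (VC) inequality in the following form [19, Chapters 12–13]. For a class of sets of VC dimension at most $D$ and $m'\ge D$ independent samples, the probability that some empirical frequency differs from its mean by more than $a$ is at most
$$8(em'/D)^De^{-m'a^2/32}.$$
The sets $\{g>y\}$, with $g$ in a $k$-dimensional space of real functions and $y\in\mathbb R$, have VC dimension at most $k+1$.

*Proof of Proposition V.2.* Draw the first batch, and then $m_2=\lceil\eta s/2\rceil$ further independent uniform indices. Since $m_1+m_2\le m$, we can complete the set of drawn indices at random to a uniform $m$-subset. So we may assume that $\mathcal M$ contains both batches.

Put $a=b/10$. Choose $\kappa\in(0,1)$ with
$$23\kappa\le\eta/2,\qquad23\kappa\log\frac{e\eta}{23\kappa}\le\frac{\eta a^2}{256}.$$
Take $\mu$ from Lemma V.5, and condition on a first batch satisfying that lemma. The number $\delta\le\min(\kappa,\delta_0,1/2)$ will be chosen small.

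If (V.2) fails, rescaling gives a $\xi$ with
$$g_\xi=0\text{ on both batches},\qquad\|\alpha\|_1=\sqrt s,\qquad\|\beta\|_*\le\delta^2\sqrt s.\tag{V.6}$$

*Step 1: the large entries of $\beta$.* Let $T=\{(j,\nu):|\beta_{j\nu}|>\delta/\sqrt s\}$, and let $\beta_T$ be the restriction of $\beta$ to $T$. Then
$$\sum_{(j,\nu)\in T}\nu\le\delta s,\qquad\|\beta-\beta_T\|_2^2\le\delta^3.$$
Call a set of indices with $\nu\ge r$ *admissible* if it satisfies the first inequality. For small $\delta$, the number of admissible sets is at most
$$\delta^{-\delta s}\prod_{\nu\ge1}(1+\delta^\nu)^s\le e^{(\delta\log(1/\delta)+2\delta)s}\le e^{\eta a^2s/256}.$$

*Step 2: approximation by small subspaces.* Let $V$ be the span of the eigenvectors of $X^TX$ with eigenvalue at most $\mu s$. Let $X^+$ be the pseudoinverse of $XP_{V^\perp}$, where $P$ denotes orthogonal projection. Then $X^+X=P_{V^\perp}$ and $\|X^+\|^2\le1/(\mu s)$.

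The squared Hilbert–Schmidt norm of $Y$ is at most $\frac83sm_1\le8s^2$. Let $U$ be the span of its top $\lceil\kappa s\rceil$ right singular vectors. On $U^\perp$, the squared operator norm of $Y$ is at most $8s/\kappa$.

For each admissible $T$, define
$$\mathcal E_T=\big\{(\alpha'-X^+Y\beta',\ \beta'):\ \alpha'\in V,\ \beta'\in\mathbb R^T+U\big\}.$$
These subspaces do not depend on the second batch. Moreover,
$$\dim\mathcal E_T+1\le4\kappa d+\lceil\kappa s\rceil+\delta s+1\le23\kappa s.$$

For $\xi$ as in (V.6), the equation $X\alpha+Y\beta=0$ gives $\alpha=P_V\alpha-X^+Y\beta$. Put $\beta''=P_{U^\perp}(\beta-\beta_T)$. Then $\xi'=\xi-(-X^+Y\beta'',\ \beta'')$ belongs to $\mathcal E_T$, and
$$\|\xi-\xi'\|_2\le\omega:=\Big(1+\frac8{\kappa\mu}\Big)^{1/2}\delta^{3/2}.\tag{V.7}$$

*Step 3: uniform estimates on the second batch.* Let $\hat{\mathbb E}$ denote the average over the second batch. We have
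$$\Phi(z)=\sum_{\theta\in\{\pm1,\pm i\}}\int_0^1\mathbf 1\{\Re(\theta z)>y\}\,dy.$$
Apply the VC inequality for each $\theta$ and each admissible $T$. The total failure probability is at most
$$32\exp\Big(\eta a^2s\big(\tfrac1{256}+\tfrac1{256}-\tfrac1{64}\big)\Big)=o(1).$$
Outside this event,
$$\hat{\mathbb E}\Phi(g_{\xi'})\ge\mathbb E_{\mathcal N}\Phi(g_{\xi'})-4a\qquad\text{for all admissible }T\text{ and all }\xi'\in\mathcal E_T.\tag{V.8}$$

Next consider arrays $\chi$ with $\|\chi\|_2\le\omega$. Applying (V.3) for each $\nu$, and then the Cauchy–Schwarz inequality in $\nu$, gives $\mathbb E_{\mathcal N}\Phi(g_\chi)\le C\omega$.

The functionals $\chi\mapsto\Re g_\chi(l)$ and $\chi\mapsto\Im g_\chi(l)$ have norm at most $\sqrt{8s/3}$. Symmetrization and contraction [18, Chapter 11] therefore bound the expected supremum of $(\hat{\mathbb E}-\mathbb E_{\mathcal N})\Phi(g_\chi)$ by $4\omega\sqrt{8s/(3m_2)}$. One sample changes this supremum by at most $2/m_2$. By the bounded differences inequality, with probability $1-o(1)$,
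$$\mathbb E_{\mathcal N}\Phi(g_\chi)\le C_1\omega,\qquad\hat{\mathbb E}\Phi(g_\chi)\le C_1\omega+a\qquad\text{for all }\|\chi\|_2\le\omega,\tag{V.9}$$
where $C_1$ depends only on $\eta$ and $\gamma$. We take $\delta$ small enough that $C_1\omega<b/4$.

*Step 4: the contradiction.* Suppose that (V.8) and (V.9) hold and that $\xi$ satisfies (V.6). Take $\xi'$ as in (V.7). Subadditivity of $\Phi$ and Lemma V.4 give
$$\begin{aligned}0=\hat{\mathbb E}\Phi(g_\xi)&\ge\hat{\mathbb E}\Phi(g_{\xi'})-C_1\omega-a\\&\ge\mathbb E_{\mathcal N}\Phi(g_{\xi'})-C_1\omega-5a\\&\ge\mathbb E_{\mathcal N}\Phi(g_\xi)-2C_1\omega-5a\ >\ 0.\end{aligned}$$
So no such $\xi$ exists, and (V.2) holds with probability $1-o(1)$. ∎

## References

[1] K. V. Mishra, M. Cho, A. Kruger, and W. Xu, "Spectral super-resolution with prior knowledge," arXiv:1409.1673, 2014.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

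[3] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] Z. Yang and L. Xie, "Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications," arXiv:1605.02431, 2016.

[5] Y. Li, X. Wang, and Z. Ding, "Multi-dimensional spectral super-resolution with prior knowledge via frequency-selective Vandermonde decomposition and ADMM," arXiv:1906.00278, 2019.

[6] M. Cho, K. V. Mishra, J.-F. Cai, and W. Xu, "Block iterative reweighted algorithms for super-resolution of spectrally sparse signals," arXiv:1507.08701, 2015.

[7] Z. Yang and L. Xie, "A weighted atomic norm approach to spectral super-resolution with probabilistic priors," in *Proc. IEEE ICASSP*, 2016, pp. 4598–4602.

[8] Z. Yang and L. Xie, "Enhancing sparsity and resolution via reweighted atomic norm minimization," arXiv:1408.5750, 2014.

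[9] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[10] S. U. Pillai and B. H. Kwon, "Forward/backward spatial smoothing techniques for coherent signal identification," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[11] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[12] D. Cai, X. Chen, X. Shao, and Y. Wang, "Learning Fourier-sparse signals and multiband signals," arXiv:2609.02977, 2026.

[13] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[14] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.

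[15] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[16] B. Dumitrescu, *Positive Trigonometric Polynomials and Signal Processing Applications*. Springer, 2007.

[17] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
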